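# Recovering Stable Linear Systems, up to a Short List, from Noisy and Scattered Attack-Free Data Using Echo Watermarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an unknown linear system can be recovered when all of its sensors are compromised. An omniscient attacker leaves a fraction $\alpha$ of the output samples intact, at unknown instants of its own choice, and these samples are noisy. We assume that the nominal input is constant or periodic. We also assume that $L$ Markov parameters describe the intact samples up to a known error $\sigma$, as they do for a stable plant.

For $m$ inputs, we construct a watermark of variance at most $\varphi^2$ and length $\widetilde O(mL)\,\mathrm{poly}(1/\alpha)$. An algorithm running in time polynomial in both $mL$ and $1/\alpha$ returns at most $2/\alpha$ models per sensor. With high probability, one of them is within $\mathrm{poly}(1/\alpha)\,\sigma/\varphi$ of the true Markov parameters, regardless of the dimension. For fixed $\alpha>1/2$, a single model suffices. The usual white Gaussian watermark admits no such algorithm unless worst-case lattice problems have polynomial-time quantum algorithms. Our polynomials have large degree, so the results concern complexity and are not yet practical.

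## I. Introduction

Data-driven control uses a recorded trajectory in place of a model, so whoever can alter the record can alter the controller. Watermarking the input exposes falsified measurements, but it normally requires a model [3] or a trusted learning phase [4].

The paper [1] dispenses with both. It detects attacks and identifies the attacked sensors from noise-free data, provided that a sufficiently long attack-free interval occurs somewhere in the record. It leaves open how to treat noise and how to find the clean data. The paper [2] shows that some assumption of this kind is unavoidable.

A stated purpose of [1] is to obtain data that can be used for control. When every sensor is attacked, knowing this fact leaves nothing to use, and the plant must be extracted from the surviving samples. These need not form an interval. For a plant of order $n$, falsifying one sample in every $n+1$ already corrupts every Hankel column used in [1].

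Estimators based on the $\ell_1$ norm tolerate a minority of arbitrary outliers [5], [6]. When the outliers are the majority, one can only hope for a short list of models. For $d$ unknowns and independent Gaussian regressors, the papers [7], [8] compute such a list in time $d^{\mathrm{poly}(1/\alpha)}$, and [9] gives a statistical-query lower bound of the same form. The paper [10] achieves polynomial time when the clean samples come in entirely clean batches, and [11] studies forming batches with expanders.

Coding theory suggests designing the regressors. Algebraic list decoding [12] is efficient on exact data, but with noise its lists can contain exponentially many distant solutions [13]. The expander-based decoders of [14], [15] concern finite alphabets, and their running times are superpolynomial in $1/\alpha$.

In this paper, we obtain stability under noise and polynomial dependence on $1/\alpha$ together, from one trajectory of a dynamical system. The contributions are as follows.

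1. With a white Gaussian watermark, an attacker who reports outputs modulo a small number makes recovery as hard as worst-case lattice problems. This holds for an inverse-polynomial attack-free fraction and noise level (Theorem 1).
2. We construct an *echo watermark* by repeatedly mixing signals with delayed copies of one another. For a plant of known effective memory under a periodic nominal input, it permits recovery in fully polynomial time for every $\alpha>0$ (Theorem 2). The noise gain is independent of the dimension, the list size is nearly optimal, and the data length is nearly linear in the number of unknowns.
3. Under a uniform noise bound, we identify the attacked sensors and reconstruct the attack up to the same list, for attacks above a noise-dependent threshold (Corollary 1).

To our knowledge, the guarantee in item 2 is new even for static regression with freely designed regressors.

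Several ideas come from elsewhere. Correlated queries make decoding easy in the Goldreich–Levin algorithm [16]. Iterated pairing along expanders is derandomized squaring [17], and conditioning on one answer is standard in direct-product decoding [18]. We also use matrix completion on expanders [19], length-squared sampling [20], and the zig-zag product [21]. The main new step is Proposition 1, which raises an agreement score from $\beta$ to nearly $\beta^{2/3}$ at a cost polynomial in $1/\beta$.

Section II formulates the problem. Sections III and IV treat white and echo watermarks. Section V returns to detection and identification, and Section VI concludes.

*Notations:* We write $\operatorname{avg}$ for a uniform average, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathbb Z_L$ for the integers modulo $L$. The letter $c$ denotes an absolute constant that may change between occurrences. An empty maximum is zero. For a finitely supported $f:\mathbb R\to[0,\infty)$, put
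$$\|f\|^2\triangleq\sum_b f(b)^2,\qquad f[z;\varepsilon]\triangleq\max\{f(b):|b-z|\le\varepsilon\}.$$
Points in the support of $f$ are called *labels*. Our polynomial-time algorithms use real arithmetic, linear programs, and bounded semidefinite programs solved to inverse-polynomial accuracy.

## II. Problem Formulation

### A. System Model and Input Design

Consider the system
$$x(k+1)=Ax(k)+Bu(k)+\eta_x(k),\qquad y(k)=Cx(k)+\eta_y(k)+a(k),$$
with $m$ inputs, $p$ sensors, noises $\eta_x,\eta_y$, and sensor attack $a$. The matrices and the state are unknown. The operator knows $u(k)$ and $y(k)$ for $0\le k<N$.

**Assumption 1.** The input is $u=u_{\rm nom}+w$. The nominal input is $L$-periodic and may be arbitrarily large. The watermark $w$ is chosen by the operator.

We extend $u_{\rm nom}$ periodically to negative times and set $w(k)=0$ for $k<0$.

### B. Data Representation

For $\theta=(\theta(1),\dots,\theta(L))\in\mathbb R^{mL}$, let $(\theta*u)(k)\triangleq\sum_{t=1}^L\theta(t)u(k-t)$. With the Markov parameters $\theta_i(t)\triangleq C_iA^{t-1}B$, the record of sensor $i$ is
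$$y_i(k)=(\theta_i*u)(k)+d_i(k)+a_i(k).\tag{1}$$
This equation defines $d_i$, which collects the noise response, the initial transient, and the tail of the impulse response. For a stable plant with bounded input, the transient decays geometrically in $k$ and the tail decays geometrically in $L$. Any sufficiently large multiple of the nominal period can therefore serve as $L$.

### C. Scattered Attack-Free Data

**Assumption 2.** Numbers $L$, $\sigma>0$, and $\alpha\in(0,1]$ are known such that, for every sensor $i$, the unknown set
$$\mathcal K_i\triangleq\{0\le k<N:\ a_i(k)=0,\ |d_i(k)|\le\sigma\}$$
has at least $\alpha N$ elements.

The attacker may choose these sets and all falsified values after seeing the plant, the noise, and the entire input. Unbounded noise is allowed, because a sample with large noise simply drops out of $\mathcal K_i$.

**Problem 1 (Data-Driven Recovery).** For each sensor $i$, compute a short list that contains a vector close to $\theta_i$.

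The sensors are treated separately, so $y$ is scalar until Section V. We say that $\theta$ *fits $y$ at level* $(\alpha,\sigma)$ if, for some $L$-periodic $\nu$,
$$|y(k)-\nu(k)-(\theta*w)(k)|\le\sigma\quad\text{for at least }\alpha N\text{ instants }k.$$
Under Assumptions 1 and 2, $\theta_i$ fits $y_i$ at this level, with $\nu=\theta_i*u_{\rm nom}$.

**Remark 1.** Two limits hold for every input. The attacker can splice the outputs of $\lfloor N/\lceil\alpha N\rceil\rfloor$ arbitrarily distant plants, so about $1/\alpha$ models are needed. Also, if $\lceil\alpha N\rceil<mL$, a nonzero subspace of models explains the record $y=0$, and no finite list suffices.

## III. Data-Driven Recovery with a White Watermark

Fix $h\ge1$, let $\Delta\triangleq L^{-1/2}$, and take residues modulo $\Delta$ in $[-\Delta/2,\Delta/2)$. In the *continuous learning with errors* (CLWE) problem, one receives polynomially many pairs $(x,b)$ with $x\sim\mathcal N(0,I_L)$ and must distinguish two cases:

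- $b=\langle\theta,x\rangle+\eta\bmod\Delta$, where $\eta\sim\mathcal N(0,L^{-2h})$ and $\theta$ is a uniformly random unit vector common to all pairs;
- $b$ is uniform and independent of $x$.

By [22, Theorem 1.1], a polynomial-time distinguisher gives polynomial-time quantum algorithms that approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors. In the normalization of [22], the frequency parameter is $\sqrt{2\pi L}\ge2\sqrt L$ and the noise parameter is $\sqrt{2\pi}L^{1/2-h}$.

**Theorem 1.** Let $m=p=1$, and let $N\ge L^3$ be a polynomial in $L$. Let $u=g+\bar u$, where $g$ is i.i.d. $\mathcal N(0,1)$ and $\bar u$ is efficiently samplable, independent of $g$, and bounded by $L^{-1/2}$. Let the true output be $y^\circ=\theta*u+\eta$, with $\|\theta\|=1$ and i.i.d. $\mathcal N(0,L^{-2h})$ noise. The attacker reports $y^\circ(k)\bmod\Delta$ at positive multiples of $L$, and zero otherwise.

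1. With probability $1-o(1)$, a fraction at least $L^{-3/2}/10$ of the samples is attack-free.
2. Suppose that, for every unit $\theta$, a polynomial-time algorithm returns with probability at least $1/2$ a list containing a vector within $1/2$ of $\theta$. Then CLWE can be solved in polynomial time.

*Proof.* The input windows preceding the instants $L,2L,\dots$ are disjoint. Given $\bar u$, the true outputs at these instants are independent Gaussians with means in $[-1,1]$ and variance $1+L^{-2h}$. For large $L$, each is left unchanged with probability at least $\Delta/5$. Chebyshev's inequality gives the first claim.

For the second claim, draw $\bar u$ and a uniformly random orthogonal matrix $O$. Replace each CLWE pair $(x,b)$ by $(Ox,b)$.

An input window must have law $\mathcal N(\mu,I_L)$ for a known $\mu$ with $\|\mu\|\le1$. Let $\Lambda$ be its density relative to $\mathcal N(0,I_L)$. Accept each rotated pair with probability $\min\{1,\Lambda(Ox)/L\}$. An acceptance takes $O(L)$ attempts on average. The accepted vector has the required law up to total variation $\exp(-(\log L-1/2)^2/2)$, which bounds the probability of $\Lambda>L$ under that law.

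Use the accepted pairs as input windows and reported outputs. Generate the leftover inputs directly and set the other outputs to zero. Run the algorithm and multiply its list by $O^\top$. Repeat the whole experiment once, with fresh pairs and fresh randomness. Declare the first CLWE case if the two lists contain nonzero vectors, one from each, at an angle of at most $60^\circ$.

In the first case, each experiment simulates the attack on the plant $O\theta$ up to total variation $o(1)$. With probability at least $1/4-o(1)$, both lists contain a vector within $30^\circ$ of $\theta$. In the second case, the records are independent of the rotations. Each of the polynomially many pairs of vectors then passes the test with probability at most $e^{-L/8}$. ∎

The case $\bar u=0$ is a white watermark with zero nominal input. The theorem also covers a white nominal input carrying any weak open-loop watermark. Some restriction on the nominal input, such as Assumption 1, is therefore needed.

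## IV. Data-Driven Recovery with an Echo Watermark

### A. Preliminaries

A *bank* is a map $\xi:\mathcal V\to\mathbb R^m$ on a set $\mathcal V=\mathbb Z_L\times\mathcal J$. It consists of the $L$-periodic signals $\xi(\cdot,j)$. Its response under $\theta$ is
$$z_\theta(k,j)\triangleq\sum_{t=1}^L\theta(t)\,\xi(k-t,j).$$

**Lemma 1.** Let $\delta\in(0,1/2]$ and $|\mathcal J_0|=J\triangleq\lceil cm\log^3(2mL/\delta)\rceil$, with $c$ large. Draw a bank on $\mathbb Z_L\times\mathcal J_0$ with i.i.d. $\mathcal N(0,1)$ entries, and independent uniform shifts $\tau_j\in\mathbb Z_L$. With probability at least $1-\delta$, all entries are $O(\sqrt{\log(2mL/\delta)})$ and
$$\operatorname{avg}z_\theta^2\le4\|\theta\|^2,\qquad \operatorname{avg}|z_\theta|\ge\|\theta\|/2\qquad\text{for all }\theta,\tag{2}$$
$$\big|\operatorname{avg}_j\chi(\tau_j)\big|\le1/2\qquad\text{for all nontrivial characters }\chi\text{ of }\mathbb Z_L.\tag{3}$$

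*Proof.* See Appendix A. ∎

The next lemma gives an expander that respects time invariance.

**Lemma 2.** Assume (3). Let $\mathcal J$ be the product of $\mathcal J_0$ with a finite set, and let $q\ge2$. One can construct in polynomial time $D\le q^c$ permutations $\pi_1,\dots,\pi_D$ of $\mathcal V$ that commute with time shifts and satisfy
$$\Big|\operatorname{avg}_{v,e}\langle U_v,V_{\pi_ev}\rangle-\operatorname{avg}_{v,v'}\langle U_v,V_{v'}\rangle\Big|\le q^{-3}\max_v\|U_v\|\max_v\|V_v\|\tag{4}$$
for all families of vectors $(U_v)$ and $(V_v)$.

*Proof.* See Appendix B. ∎

We call $(v,e)$ an *edge*, with endpoints $v$ and $\pi_ev$. For an integer $q\ge2$, put $K=q^3$ and
$$\ell_r(x)\triangleq(1-r/K)x_1+(r/K)x_2,\qquad r=0,\dots,K-1.$$
These forms satisfy
$$|\ell_r(x)|\le t\ \text{ for two distinct }r\quad\Longrightarrow\quad\|x\|_\infty\le3Kt.\tag{5}$$
Indeed, subtraction gives $|x_2-x_1|\le2Kt$, and $\ell_r(x)$ lies between $x_1$ and $x_2$.

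The third lemma fits straight lines to weighted labels.

**Lemma 3.** Let $\varepsilon>0$, and let $f_0,\dots,f_{K-1}$ be finitely supported and nonnegative. Put $E\triangleq\operatorname{avg}_r\|f_r\|^2$ and $H(x)\triangleq\operatorname{avg}_rf_r[\ell_r(x);\varepsilon]$. One can compute in polynomial time a set $\mathcal X\subset\mathbb R^2$ of at most $q^2$ points such that
$$\sum_{x\in\mathcal X}H(x)^2\le(1+1/q)E.$$
Moreover, if $H(x^*)>2\sqrt E/q$, some $x\in\mathcal X$ satisfies $H(x)\ge H(x^*)$ and $\|x-x^*\|_\infty\le12K\varepsilon$.

*Proof.* See Appendix C. ∎

### B. Watermark Design

The *echo* of a bank $\xi$, with parameter $q$, is the bank
$$\xi'(v,e,r)\triangleq(1-r/K)\,\xi(v)+(r/K)\,\xi(\pi_ev).$$
Each new signal mixes an old signal with a delayed old signal. Since $\pi_e$ commutes with time shifts, the responses obey the same rule for every plant:
$$z'(v,e,r)=\ell_r\big(z(v),z(\pi_ev)\big).\tag{6}$$

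Fix a slack $\kappa\in(0,1]$, and put $\gamma\triangleq\kappa\alpha^2/20$ and $R\triangleq\lceil1/\gamma\rceil$. Define
$$\beta_S=\gamma,\qquad\beta_{s-1}=\beta_s^{3/4},\qquad q_s=\lceil2^{17}/\beta_s\rceil,$$
where $S$ is the least integer for which $\beta_0\ge1-2^{-10}$. For $s\ge1$ we have $\beta_s<1-2^{-10}$, so
$$\beta_s-\beta_{s-1}^{3/2}=\beta_s(1-\beta_s^{1/8})\ge2^{-13}\beta_s\ge9/q_s.\tag{7}$$
Minimality also gives $(4/3)^{S-1}\le2^{10}\log(1/\gamma)$. Summing the geometric series of exponents yields
$$\prod_{s=1}^Sq_s\le2^{18S}\gamma^{-4}\le\gamma^{-c}.\tag{8}$$

Let $\xi_0$ be the bank of Lemma 1. Let $\xi_s$, on $\mathcal V_s=\mathbb Z_L\times\mathcal J_s$, be the echo of $\xi_{s-1}$ with parameter $q_s$. The *echo watermark* has one block for each $j\in\mathcal J_S$ and each $r\in\{0,\dots,R^3-1\}$. That block consists of $R+1$ periods of the signal
$$\varphi\,(r/R^3)\,\xi_S(\cdot,j).$$
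Every entry of $w$ is a combination of entries of $\xi_0$ with nonnegative coefficients of sum at most $\varphi$. Its variance is thus at most $\varphi^2$. On the event of Lemma 1, its magnitude is $O(\varphi\sqrt{\log(2mL/\delta)})$.

We call the last $R$ periods of each block *settled*. At most $\gamma N$ instants are unsettled. At a settled instant $k$ of block $(j,r)$, put $v=(k\bmod L,j)$. Then, with $K=R^3$ and $z_\theta$ the response of $\xi_S$,
$$\nu(k)+(\theta*w)(k)=\ell_r\big(\nu(k),\,\nu(k)+\varphi z_\theta(v)\big).\tag{9}$$
If $\nu$ is $L$-periodic, the argument of $\ell_r$ depends only on $v$.

### C. Recovery Guarantee

**Theorem 2.** Let $\alpha,\kappa\in(0,1]$, $\delta\in(0,1/2]$, and $\varphi>0$. Put $G\triangleq(2/(\alpha\kappa))^c$, with $c$ a sufficiently large absolute constant. The echo watermark has length
$$N\le G\,mL\log^3(2mL/\delta).$$
With probability at least $1-\delta$ over the watermark, the following hold for all $\sigma>0$ and all $y\in\mathbb R^N$.

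1. Algorithm 1 below runs in time polynomial in $mL$, $1/(\alpha\kappa)$, and $\log(1/\delta)$.
2. It returns at most $(1+\kappa)/\alpha$ vectors.
3. With probability at least $1-\delta$ over its own random choices, every $\theta$ that fits $y$ at level $(\alpha,\sigma)$ is within $G\sigma/\varphi$ of a returned vector.

In particular, it solves Problem 1 under Assumptions 1 and 2.

*Proof.* See Appendix D. ∎

If $\alpha>1/2$ and $\kappa<2\alpha-1$, at most one model is returned. By Remark 1, the list size is nearly optimal, and for fixed $\alpha$ and $\kappa$ the length is optimal up to logarithms. For the plants, noise, and attack-free fraction of Theorem 1, we may take $\varphi=1$ and $\sigma=L^{-h}\log L$. The error then tends to zero if $h$ is a large constant. Thus the choice of watermark alone separates the two theorems.

The algorithm undoes the echoes one at a time. A *guess* on $\mathcal V$ is a family $(f_v)$ of finitely supported nonnegative functions with $\operatorname{avg}_v\|f_v\|^2\le1$. Its *score* for $z:\mathcal V\to\mathbb R$ at tolerance $\varepsilon$ is
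$$\operatorname{avg}_vf_v[z(v);\varepsilon]\le1.$$
If each $f_v$ is the indicator of one label, the score is the fraction of labels that are correct within $\varepsilon$.

**Proposition 1.** Let the permutations satisfy (4), and let $\beta,\beta'\in(0,1]$ satisfy $\beta-\beta'^{3/2}\ge9/q$. There is a randomized polynomial-time procedure that maps a guess on the triples $(v,e,r)$ to a guess on $\mathcal V$, with at most $2Dq^2$ labels per index, and has the following property.

Let $z$ be arbitrary and let $z'$ be given by (6). If the input has score at least $\beta$ for $z'$ at tolerance $\varepsilon$, then with probability at least $1/(2q^3)$ the output has score at least $\beta'$ for $z$ at tolerance $18q^4\varepsilon$.

*Proof.* *Step 1: Line fitting.* Apply Lemma 3 on each edge, obtaining $E_{v,e}$, $H_{v,e}$, and $\mathcal X_{v,e}$. Put $x^*_{v,e}\triangleq(z(v),z(\pi_ev))$ and $\rho\triangleq12K\varepsilon$. Let $g_{v,e}$ equal $H_{v,e}(x^*_{v,e})$ if this exceeds $2\sqrt{E_{v,e}}/q$, and zero otherwise.

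Since $\operatorname{avg}\sqrt{E_{v,e}}\le1$, we have $\operatorname{avg}g_{v,e}\ge\beta-2/q$. Whenever $g_{v,e}>0$, some $x\in\mathcal X_{v,e}$ has $H_{v,e}(x)\ge g_{v,e}$ and $\|x-x^*_{v,e}\|_\infty\le\rho$.

*Step 2: Rounding.* Choose an offset $o\in\{0,\dots,q-1\}$ uniformly. Cut $\mathbb R$ into cells at the points of $3\rho(o+q\mathbb Z)$, and let $[b]$ be the midpoint of the cell containing $b$. Put $b_v\triangleq[z(v)]$, so that $|b_v-z(v)|\le18q^4\varepsilon$. Define
$$F_{v,e}(b,b')\triangleq\max\{H_{v,e}(x):x\in\mathcal X_{v,e},\ [x_1]=b,\ [x_2]=b'\}.$$
Lemma 3 gives $\operatorname{avg}\|F_{v,e}\|^2\le1+1/q$.

The interval of radius $\rho$ about $z(v)$ contains a cut for at most one offset. Each edge is therefore affected by at most two offsets. Hence some offset satisfies
$$\operatorname{avg}_{v,e}F_{v,e}(b_v,b_{\pi_ev})\ge(1-2/q)(\beta-2/q)\ge\beta-4/q.\tag{10}$$
We condition on (10), which has probability at least $1/q$.

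*Step 3: Completion.* Let $\mathcal B_v$ be the set of labels that $F$ assigns to $v$, as either endpoint of an edge. It has at most $2Dq^2$ elements. Let $\mathcal C$ be the set of block matrices of the form
$$X_{vv'}(b,b')=\langle U_{v,b},V_{v',b'}\rangle,\qquad\sum_b\|U_{v,b}\|^2\le q,\quad\sum_b\|V_{v,b}\|^2\le q\quad\text{for all }v,$$
where the vectors vanish for $b\notin\mathcal B_v$. These are trace constraints on a Gram matrix, so $\mathcal C$ is compact, convex, and semidefinite representable.

Restrict each $X\in\mathcal C$ to its blocks $X_{v,\pi_ev}$. Let $\langle\cdot,\cdot\rangle_{\mathcal E}$ be the Frobenius inner product averaged over edges, and let $X^*$ minimize $\|F-X\|_{\mathcal E}^2$ over $\mathcal C$. Then
$$\langle F-X^*,Y-X^*\rangle_{\mathcal E}\le0\qquad\text{for all }Y\in\mathcal C.\tag{11}$$
Taking $Y=0$ gives $\|X^*\|_{\mathcal E}\le\|F\|_{\mathcal E}$.

Let $Z_{vv'}$ have a single entry $1$ at $(b_v,b_{v'})$ if $b_v\in\mathcal B_v$ and $b_{v'}\in\mathcal B_{v'}$, and be zero otherwise. Then $qZ\in\mathcal C$, $\|Z\|_{\mathcal E}\le1$, and $\langle F,Z\rangle_{\mathcal E}$ is the left side of (10). Taking $Y=qZ$ gives
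$$q\langle F-X^*,Z\rangle_{\mathcal E}\le\langle F-X^*,X^*\rangle_{\mathcal E}\le\tfrac14\|F\|_{\mathcal E}^2\le\tfrac12.$$
The procedure computes $X\in\mathcal C$ whose objective is within $1/(4q^2)$ of the minimum. By (11), $\|X-X^*\|_{\mathcal E}\le1/(2q)$. Consequently,
$$\langle X,Z\rangle_{\mathcal E}\ge\beta-5/q,\qquad\|X\|_{\mathcal E}\le1+1/q.$$

We now pass from edges to all pairs. Apply (4) first to the vectors $U_{v,b_v}$ and $V_{v,b_v}$, whose norms are at most $\sqrt q$. Apply it next to the matrices $\sum_bU_{v,b}U_{v,b}^\top$ and $\sum_bV_{v',b}V_{v',b}^\top$. Their norms are at most $q$, and their inner product is $\|X_{vv'}\|^2$. We obtain
$$\operatorname{avg}_{v,v'}X_{vv'}(b_v,b_{v'})\ge\beta-6/q,\qquad\operatorname{avg}_{v,v'}\|X_{vv'}\|^2\le(1+2/q)^2.$$
Take entrywise absolute values and normalize. The resulting matrix $W$ satisfies
$$\operatorname{avg}_{v,v'}\|W_{vv'}\|^2=1,\qquad\operatorname{avg}_{v,v'}W_{vv'}(b_v,b_{v'})\ge\beta-8/q.\tag{12}$$

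*Step 4: Extraction.* Put
$$\lambda_v(b)\triangleq\operatorname{avg}_{v'}\sum_{b'}W_{vv'}(b,b')^2,\qquad\Lambda_v\triangleq\sum_b\lambda_v(b).$$
Then $\operatorname{avg}_v\Lambda_v=1$. With the convention $0/0=0$, return one of the following guesses, each with probability $1/2$.

- (A) Set $f_v(b)=\lambda_v(b)/\Lambda_v$.
- (B) Draw $(v,b)$ with probability $\lambda_v(b)/|\mathcal V|$, and set $f_{v'}(b')=W_{vv'}(b,b')/\sqrt{\lambda_v(b)}$.

Write $\lambda_v^*\triangleq\lambda_v(b_v)$. If $\operatorname{avg}_v\lambda_v^*/\Lambda_v\ge\beta'$, then (A) succeeds. Otherwise, the Cauchy–Schwarz inequality gives $\operatorname{avg}_v\sqrt{\lambda_v^*}\le\sqrt{\beta'}$.

In that case, let $\zeta_v\triangleq\operatorname{avg}_{v'}W_{vv'}(b_v,b_{v'})/\sqrt{\lambda_v^*}\le1$. If (B) draws $(v,b_v)$, its score is at least $\zeta_v$. Thus (B) succeeds with probability at least $P\triangleq\operatorname{avg}_v\lambda_v^*\mathbf 1\{\zeta_v\ge\beta'\}$. Splitting (12) according to whether $\zeta_v\ge\beta'$ gives
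$$\beta-8/q\le\operatorname{avg}_v\zeta_v\sqrt{\lambda_v^*}\le\beta'^{3/2}+\sqrt P.$$
Hence $P\ge1/q^2$. In both cases, the overall success probability is at least $1/(2q^3)$. ∎

### D. Recovery Algorithm

Define
$$G_1\triangleq24R^3\prod_{s=1}^S3q_s^3,\qquad G_2\triangleq192R^3\prod_{s=1}^S18q_s^4,\qquad G_3\triangleq R\prod_{s=1}^S2q_s^3.$$
By (8), each is at most $\gamma^{-c}$. Put $\sigma'\triangleq(1+2G_2/\sqrt\gamma)\sigma$. The tolerances are $\varepsilon_S\triangleq24R^3\sigma/\varphi$ and $\varepsilon_{s-1}\triangleq18q_s^4\varepsilon_s$.

**Algorithm 1** (Recovery from scattered attack-free data)

*Input:* the watermark design, the record $y$, and $\sigma$.

1. Perform $\lceil G_3\log(2/(\alpha\delta))\rceil$ independent trials of the following steps.
   - (a) Choose one of the $R$ settled period numbers uniformly, the same for all blocks. Let $y_{v,r}$ be the sample in that period with index $v\in\mathcal V_S$ and gain index $r$.
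   - (b) For each $v$, apply Lemma 3 with $q=R$, $\varepsilon=\sigma/\varphi$, and $f_r$ the indicator of $y_{v,r}/\varphi$. Set $f_v(b)=2^{-1/2}\max\{H_v(x):x\in\mathcal X_v,\ x_2-x_1=b\}$.
   - (c) For $s=S,\dots,1$, update the guess by Proposition 1 with parameters $q_s,\varepsilon_s$. Abandon the trial if Step 3 of that procedure produces $X=0$.
   - (d) For $v\in\mathcal V_0$, let $\hat z(v)$ maximize $f_v$. Record a minimizer $\hat\theta$ of $\operatorname{avg}_v|\hat z(v)-z_{\hat\theta}(v)|$.
2. Discard the recorded vectors that do not fit $y$ at level $(\alpha-2\gamma,\sigma')$.
3. Return a maximal subset of the rest whose pairwise distances exceed $2G_1\sigma'/\varphi$.

All index sets have at most $N$ elements, and each index carries at most $\gamma^{-c}$ labels. A trial therefore solves $S$ semidefinite programs and one linear program, all of size polynomial in $N/\gamma$. For Line 2, one sorts the residuals $y-\hat\theta*w$ in each residue class modulo $L$ and finds the fullest interval of length $2\sigma'$.

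**Remark 2.** For an unstable plant, take $\varrho$ larger than its spectral radius, apply the input $\varrho^ku(k)$, and divide the output by $\varrho^k$. The result is a record of the stable plant $(A/\varrho,B/\varrho,C)$, to which Theorem 2 applies. The physical input then grows exponentially. We have no corresponding result with bounded inputs.

## V. Attack Detection, Identification, and Reconstruction

Flag sensor $i$ if the linear inequalities
$$|y_i(k)-(\theta*u)(k)|\le\sigma,\qquad L\le k<N,\tag{13}$$
have no solution $\theta$. This takes one linear program per sensor. Let $u_{\max}$ be the largest norm of $L$ consecutive inputs, and put $\bar\sigma\triangleq\sigma(2+Gu_{\max}/\varphi)$.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold with the echo watermark, that the event of Lemma 1 occurs, and that $|d_i(k)|\le\sigma$ for $L\le k<N$. The following hold on this range of $k$.

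1. A sensor that is not attacked is not flagged.
2. A sensor with $|a_i(k)|>\bar\sigma$ for some $k$ is flagged.
3. With probability at least $1-\delta$, some vector $\hat\theta$ returned for sensor $i$ satisfies $|y_i(k)-(\hat\theta*u)(k)-a_i(k)|\le\bar\sigma$ for all $k$.

*Proof.* Without an attack, $\theta_i$ solves (13). If $\theta$ solves (13), then $|((\theta-\theta_i)*u)(k)|\le2\sigma$ at no fewer than $(\alpha-\gamma)N>3\gamma N$ instants. Lemma 4 in Appendix D gives $\|\theta-\theta_i\|\le2G_1\sigma/\varphi\le G\sigma/\varphi$. Equation (1) and the Cauchy–Schwarz inequality then give $|a_i(k)|\le\bar\sigma$. The last claim follows in the same way from Theorem 2. ∎

Thus the clean samples can be located up to the resolution $2\bar\sigma$ and the choice of one list member. When $\alpha>1/2$ and $\kappa<2\alpha-1$, no choice remains.

## VI. Conclusion

With an echo watermark and a periodic nominal input, any fraction of noisy attack-free samples yields a short list containing an approximation of a stable plant. The running time is polynomial, and the samples may be placed adversarially. Under a standard lattice assumption, a white watermark cannot provide the same guarantee.

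The constants and exponents in our construction are far too large for implementation, and we report no simulations. Reducing them, finding the optimal noise gain, and treating unstable plants in closed loop remain open.

## Appendix A: Proof of Lemma 1

We use two standard facts [24]. A $\lambda$-Lipschitz function of a standard Gaussian vector falls below its mean by more than $x$ with probability at most $e^{-x^2/(2\lambda^2)}$. A standard Gaussian $J\times d$ matrix has operator norm above $\sqrt J+\sqrt d+x$ with probability at most $e^{-x^2/2}$.

By Gaussian tails and Hoeffding's inequality, the entry bound and (3) each fail with probability at most $\delta/4$.

Regard $\xi_j\triangleq\xi(\cdot,j)$ and the time reversal of $\theta$ as maps from $\mathbb Z_L$ to $\mathbb R^m$. Then $z_\theta(k,j)=\langle T^k\theta,\xi_j\rangle$, where $T$ is the cyclic shift. The real Fourier decomposition splits this space into at most $L$ orthogonal, shift-invariant subspaces of dimension at most $2m$. Denote the components by $\theta^\omega$ and $\xi_j^\omega$. Different frequencies are orthogonal in $k$, so
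$$\operatorname{avg}z_\theta^2=\sum_\omega\operatorname{avg}_{k,j}\langle T^k\theta^\omega,\xi_j^\omega\rangle^2.\tag{14}$$
Except with probability $Le^{-J/8}\le\delta/4$, each matrix with rows $\xi_j^\omega$ has operator norm at most $2\sqrt J$. This proves the upper bound in (2).

For the lower bound, put $\Phi(\theta)\triangleq\operatorname{avg}|z_\theta|$ and $n_0\triangleq\lceil20\sqrt{mL}\rceil$. Let $\mathcal G$ consist of the vectors with norm in $[39/40,41/40]$ whose orthonormal Fourier coordinates lie in $\mathbb Z/n_0$. Every unit vector is within $1/40$ of $\mathcal G$.

Fix $\theta\in\mathcal G$ and order the frequencies by decreasing $\|\theta^\omega\|$. For $0\le t\le t_*\triangleq\lceil\log_2L\rceil$, let $\Omega_t$ contain the first $2^t$ frequencies, or all of them if there are fewer. Let $\Omega_{-1}=\emptyset$, and define
$$M_t\triangleq\mathbb E\big[\Phi(\theta)\,\big|\,\xi_j^\omega:\ \omega\in\Omega_t,\ j\in\mathcal J_0\big].$$
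Then $M_{-1}=\sqrt{2/\pi}\,\|\theta\|$ and $M_{t_*}=\Phi(\theta)$.

For $\omega\notin\Omega_{t-1}$ we have $\|\theta^\omega\|^2\le4\cdot2^{-t}$. Applying (14) to a difference of two banks shows that $M_t$ is Lipschitz in the newly revealed components, with squared constant $4\cdot2^{-t}/J$. Therefore
$$\mathbb P(M_t-M_{t-1}<-x)\le\exp(-x^2J2^t/8).$$

Given the revealed components, each $z_\theta(k,j)$ is Gaussian. Its mean depends on $\theta$ only through $(\theta^\omega)_{\omega\in\Omega_t}$, and its variance is $\|\theta\|^2-\sum_{\omega\in\Omega_t}\|\theta^\omega\|^2$. The random variable $M_t-M_{t-1}$ is thus determined by the ordered set $\Omega_t$, these components of $\theta$, and the integer $n_0^2\|\theta\|^2$. As $\theta$ ranges over $\mathcal G$, at most $(2mL)^{c'm2^t}$ such variables occur, where $c'$ is absolute.

Take $x=1/(10(t_*+1))$. If the constant in $J$ is large, a union bound shows that all increments are at least $-x$, except with probability $\delta/4$. By the upper bound in (2), $\Phi$ is $2$-Lipschitz in $\theta$. Every unit vector then satisfies
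$$\Phi(\theta)\ge\tfrac{39}{40}\sqrt{2/\pi}-\tfrac1{10}-\tfrac1{20}>\tfrac12.\qquad∎$$

## Appendix B: Proof of Lemma 2

Constant-degree expanders of every size can be constructed in polynomial time [23, Lemma 2.1]. Adding loops and taking a fixed power gives a multigraph on $\mathcal J$ of absolute degree $D_0$ whose normalized adjacency matrix $Q$ satisfies $\|Q-\Pi\|_{\rm op}\le1/10$. Here $\Pi$ is the projection onto constants. By König's theorem, $Q$ is an average of $D_0$ permutation matrices.

Define $\tau_j$ through the $\mathcal J_0$ coordinate of $j$, so that (3) remains true on $\mathcal J$. Consider the operator on functions on $\mathcal V$ that takes a $Q$-step in $j$, then maps $(k,j)$ to $(k+\tau_j,j)$, and then takes another $Q$-step. It is an average of $D_0^2$ permutations that commute with time shifts.

On the functions $\chi(k)g(j)$, it acts as $Q\Sigma_\chi Q$, where $\Sigma_\chi=\operatorname{diag}(\chi(\tau_j))$. For nontrivial $\chi$,
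$$\|Q\Sigma_\chi Q\|_{\rm op}\le\|\Pi\Sigma_\chi\Pi\|_{\rm op}+2/10\le7/10.$$
For trivial $\chi$, it acts as $Q^2$. Its norm on mean-zero functions is therefore at most $7/10$. Its power of order $\lceil3\log q/\log(10/7)\rceil$ has norm at most $q^{-3}$ there and is an average of at most $q^c$ permutations. Applying this bound to each coordinate and using the Cauchy–Schwarz inequality gives (4). ∎

## Appendix C: Proof of Lemma 3

For each label $b$ of each $f_r$, draw the two lines $\ell_r(x)=b\pm\varepsilon$. The *candidates* are the intersections of lines with distinct $r$. Select a candidate with largest $H$, and delete all candidates within $\ell_\infty$ distance $6K\varepsilon$ of it. Repeat until $q^2$ points have been selected or no candidates remain. The selected points form $\mathcal X$.

For $x\in\mathcal X$, let $\psi_x(r,\cdot)$ be the indicator of one label attaining $f_r[\ell_r(x);\varepsilon]$, or zero if there is none. In the inner product $\operatorname{avg}_r\sum_b$, we have $H(x)=\langle f,\psi_x\rangle$ and $\|\psi_x\|\le1$. By (5), two selected points share a label for at most one $r$. The Gram matrix of the $\psi_x$ therefore has off-diagonal entries in $[0,1/K]$ and operator norm at most $1+1/q$. This proves the bound on $\sum H(x)^2$.

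Now let $H(x^*)>2\sqrt E/q$. A single $r$ contributes at most $\sqrt{E/K}$ to $H(x^*)$, so at least two contribute. For each of them, take the strip $|\ell_r(x)-b|\le\varepsilon$ of a maximizing label $b$. These strips intersect in a compact polygon containing $x^*$. Any vertex $x^\circ$ is a candidate with $H(x^\circ)\ge H(x^*)$, and (5) gives $\|x^\circ-x^*\|_\infty\le6K\varepsilon$.

If $x^\circ$ were never deleted, $q^2$ selected points would have $H\ge H(x^*)$. This would give $q^2H(x^*)^2\le2E$, a contradiction. The point whose selection deleted $x^\circ$ has both required properties. ∎

## Appendix D: Proof of Theorem 2

Assume throughout that the event of Lemma 1 occurs. We first show that few well-separated models can fit one record. We then show that a trial finds any given one of them with probability at least $1/G_3$.

**Lemma 4.** Let $\theta\ne0$ and let $\nu$ be $L$-periodic.

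1. $|(\theta*w)(k)|\le2\varphi\|\theta\|/\sqrt\gamma$ at all but $2\gamma N$ instants.
2. $|\nu(k)+(\theta*w)(k)|>\varphi\|\theta\|/G_1$ at all but $3\gamma N$ instants.

*Proof.* By (6) and convexity, an echo does not increase $\operatorname{avg}z_\theta^2$. The first claim follows from (2), Markov's inequality, and the count of unsettled instants.

For the second claim, put $t_0=\|\theta\|/4$ and $t_s=t_{s-1}/(3q_s^3)$. Call $v\in\mathcal V_s$ *small* if $|z_\theta(v)|\le t_s$, and let $\mu_s$ be the fraction of small indices. We show by induction that $\mu_s\le\beta_s$.

By (2), $1/2\le1/4+2\sqrt{1-\mu_0}$. Hence $\mu_0\le63/64\le\beta_0$. By (4), the fraction of edges with two small endpoints in $\mathcal V_{s-1}$ is at most $\mu_{s-1}^2+q_s^{-3}$. By (5), every other edge produces at most one small index in $\mathcal V_s$. Thus (7) gives
$$\mu_s\le\beta_{s-1}^2+2q_s^{-3}\le\beta_s.$$

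If $v\in\mathcal V_S$ is not small, (5) and (9) show that the asserted inequality fails for at most one of the $R^3$ gains. The unsettled instants, the small indices, and these gains each account for a fraction at most $\gamma$. ∎

**Lemma 5.** Let $t>0$. At most $(1+\kappa)/\alpha$ vectors can fit $y$ at level $(\alpha-2\gamma,t)$ and have pairwise distances above $2G_1t/\varphi$.

*Proof.* Suppose that there are $M=\lfloor(1+\kappa)/\alpha\rfloor+1\le3/\alpha$ such vectors. By Lemma 4, applied to differences, any two of their sets of fitted instants share at most $3\gamma N$ elements. The union of these sets therefore has density at least
$$M(\alpha-2\gamma)-3\gamma\binom M2\ge M\alpha-2\gamma M^2>1+\kappa-18\gamma/\alpha^2>1,$$
which is impossible. ∎

**Lemma 6.** If $\theta$ fits $y$ at level $(\alpha,\sigma)$, a trial records a vector within $G_2\sigma/\varphi$ of $\theta$ with probability at least $1/G_3$.

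*Proof.* The vector $\theta$ fits a fraction at least $\alpha-\gamma$ of the settled samples. With probability at least $1/R$, the same holds in the period chosen in (a).

By (9) and Lemma 3, the family built in (b) is then a guess whose score for $z_\theta$ at tolerance $\varepsilon_S$ is at least
$$(\alpha-\gamma-2/R)/\sqrt2\ge\gamma=\beta_S.$$
By (7) and Proposition 1, step (c) produces a guess with score at least $\beta_0$ at tolerance $\varepsilon_0$, with conditional probability at least $\prod_s(2q_s^3)^{-1}$.

Call $v\in\mathcal V_0$ *bad* if $|\hat z(v)-z_\theta(v)|>\varepsilon_0$, and let $\mu$ be the fraction of bad indices. At a bad index, a largest weight of $f_v$ lies outside the tolerance, so $f_v[z_\theta(v);\varepsilon_0]\le\|f_v\|/\sqrt2$. The Cauchy–Schwarz inequality gives $\beta_0\le\sqrt{1-\mu/2}$, and hence $\mu\le1/256$.

Put $\vartheta\triangleq\hat\theta-\theta$. Replacing $\theta$ by $\hat\theta$ increases the absolute residual in (d) by at least $|z_\vartheta(v)|-2\varepsilon_0$ at an index that is not bad. At a bad index, it decreases the residual by at most $|z_\vartheta(v)|$. Optimality of $\hat\theta$ and (2) give
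$$2\varepsilon_0\ge\operatorname{avg}|z_\vartheta|-2\operatorname{avg}\big(|z_\vartheta|\mathbf 1_{\rm bad}\big)\ge\big(\tfrac12-4\sqrt\mu\big)\|\vartheta\|\ge\tfrac14\|\vartheta\|.$$
Thus $\|\vartheta\|\le8\varepsilon_0=G_2\sigma/\varphi$. ∎

*Proof of Theorem 2.* If $D_s$ is the number of permutations in echo $s$, then
$$N=(R+1)R^3LJ\prod_{s=1}^SD_sq_s^3.$$
The length bound follows from Lemma 2 and (8). The running time was bounded in Section IV-D. Lemma 5 with $t=\sigma'$ bounds the list size.

Among the vectors that fit $y$ at level $(\alpha,\sigma)$, fix a maximal family with pairwise distances above $2G_1\sigma/\varphi$. By Lemma 5, it has at most $2/\alpha$ members. By Lemma 6 and a union bound, with probability at least $1-\delta$ every member is within $G_2\sigma/\varphi$ of a recorded vector.

By the first part of Lemma 4, each such recorded vector fits $y$ at level $(\alpha-2\gamma,\sigma')$. It survives Line 2 and is therefore within $2G_1\sigma'/\varphi$ of a returned vector. Every $\theta$ that fits at level $(\alpha,\sigma)$ is thus within
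$$\frac{2G_1\sigma+G_2\sigma+2G_1\sigma'}{\varphi}\le\frac{G\sigma}{\varphi}$$
of the returned list. ∎

## References

[1] T. Shinohara, K. H. Johansson, and H. Sandberg, "Detection and identification of sensor attacks using partially attack-free data," arXiv:2510.02183.

[2] T. Shinohara, H. Sandberg, and K. H. Johansson, "Data-driven control from poisoned data: Fundamental limitations and Secure DeePC," arXiv:2606.20301.

[3] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, 2017.

[4] H. Liu, Y. Mo, J. Yan, L. Xie, and K. H. Johansson, "An online approach to physical watermark design," *IEEE Trans. Autom. Control*, 2020.

[5] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, 2005.

[6] W. Xu, E.-W. Bai, and M. Cho, "System identification in the presence of outliers and random noises: A compressed sensing approach," *Automatica*, 2014.

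[7] S. Karmalkar, A. R. Klivans, and P. K. Kothari, "List-decodable linear regression," arXiv:1905.05679.

[8] P. Raghavendra and M. Yau, "List decodable learning via sum of squares," arXiv:1905.04660.

[9] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas, and A. Stewart, "Statistical query lower bounds for list-decodable linear regression," arXiv:2106.09689.

[10] A. Das, A. Jain, W. Kong, and R. Sen, "Efficient list-decodable regression using batches," arXiv:2211.12743.

[11] H. Pourali, S. Hashemian, and E. Ardeshir-Larijani, "List-decodable regression via expander sketching," arXiv:2511.22524.

[12] M. Sudan, "Decoding of Reed Solomon codes beyond the error-correction bound," *J. Complexity*, 1997.

[13] S. Arora and S. Khot, "Fitting algebraic curves to noisy data," *J. Comput. Syst. Sci.*, 2003.

[14] V. L. Alev, F. G. Jeronimo, D. Quintana, S. Srivastava, and M. Tulsiani, "List decoding of direct sum codes," arXiv:2011.05467.

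[15] F. G. Jeronimo, S. Srivastava, and M. Tulsiani, "Near-linear time decoding of Ta-Shma's codes via splittable regularity," *Proc. STOC*, 2021.

[16] O. Goldreich and L. A. Levin, "A hard-core predicate for all one-way functions," *Proc. STOC*, 1989.

[17] E. Rozenman and S. Vadhan, "Derandomized squaring of graphs," *Proc. RANDOM*, 2005.

[18] R. Impagliazzo, R. Jaiswal, V. Kabanets, and A. Wigderson, "Uniform direct product theorems: Simplified, optimized, and derandomized," *SIAM J. Comput.*, 2010.

[19] E. Heiman, G. Schechtman, and A. Shraibman, "Deterministic algorithms for matrix completion," *Random Struct. Algorithms*, 2014.

[20] A. Frieze, R. Kannan, and S. Vempala, "Fast Monte-Carlo algorithms for finding low-rank approximations," *J. ACM*, 2004.

[21] O. Reingold, S. Vadhan, and A. Wigderson, "Entropy waves, the zig-zag graph product, and new constant-degree expanders," *Ann. Math.*, 2002.

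[22] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," *Proc. STOC*, 2021.

[23] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.

[24] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.
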